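# Square-Root Regret for Selfish Learners in Asynchronous Multi-player Bandits with Separated Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized asynchronous multi-player bandits, $M$ players enter and leave at arbitrary times during $T$ steps and share no clock. Fan et al. (2025) obtained regret of order $M\sqrt{T\log T}$ in this model, using collision sensing and a dedicated protocol. We show that neither is needed. Each player runs a classical single-agent rule, Cross's reinforcement learning with uniform exploration, on her own rewards. For any fixed $K$ arms with distinct positive means, and at most $K$ players active at once, the regret is $\mathcal O(\sqrt{MT})$ when the rule is tuned from $K$ and $T/M$. Over worst-case schedules, no algorithm achieves a better order in $M$ and $T$. The hidden constant is polynomial in $K$, the inverse gap and the ratio of the means. The bound extends to an adaptive adversary who may also change the arms and overwrite the players' memories, with $M$ replaced by the number of interventions, provided the gap and the ratio stay controlled. In contrast, selfish UCB has linear regret on a three-player instance for every exploration constant, with or without the usual Gaussian perturbation of its indices.

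## 1 Introduction

In a multi-player multi-armed bandit (MP-MAB), several players repeatedly choose among $K$ arms, and players who choose the same arm receive nothing. The model describes radio devices sharing channels without a controller. When all players start together and stay until the end, they can encode messages in collisions and approach centralized performance (Boursier and Perchet, 2019, 2024).

Real devices switch on and off without notice. Fan et al. (2025) studied this setting with arbitrary arrivals, arbitrary departures and no global clock. In their algorithm ACE, each player uses collision indicators to track which arms are occupied and which have been released. With at most $m\le K/2$ simultaneous players, the leading term of its regret is $\mathcal O(m^{3/2}M\sqrt{T\log T})$.

A simpler approach is *selfish* learning: each device runs a single-agent algorithm and treats a collision as a zero reward (Bonnefoi et al., 2017). It requires no sensing or protocol, and it performs well in simulations with changing populations (Trinh and Combes, 2021). Fan et al. use UCB and a randomized variant as baselines, and note that their analysis is missing. This leaves a basic question: can learners who ignore one another track the optimal allocation at the best possible rate?

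### 1.1 Contribution

We answer this question positively for arms with distinct positive means. There are two challenges.

(i) Each learner's environment consists of other learners. Their strategies might hold each other in a mixed state, with frequent collisions, for a very long time.

(ii) A player must keep testing arms that have long appeared worthless. These tests must not destabilize an allocation that is already optimal.

We analyze the rule of Bush and Mosteller (1951) and Cross (1973), with uniform exploration as in Chasparis (2019). For (i), an exact time-reversal identity shows that mixed states dissolve in polynomial time. For (ii), we show that a tested arm is adopted with probability at least proportional to its advantage, while optimal allocations are exponentially stable. The results are as follows.

- **Upper bound** (Theorem 1, Corollary 1). For $m\le K$ and a positive gap, the regret is $\mathcal O(\kappa\sqrt{mKMT\log(em)})$ plus a gap-dependent term that is polylogarithmic in $T/M$ per player. Here $\kappa=\mu_1/\mu_m$ must be finite. The tuning uses $K$, $m$ and $T/M$, and nothing about the means.
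- **Optimality** (Proposition 1). The order $\sqrt{MT}$ is unavoidable whenever $m\ge2$ and $\mu_1>\mu_2$.
- **Failure of UCB** (Theorem 2). Three players and two departures force linear regret on selfish UCB and its randomized variant, whatever the exploration constant.

| | Collision sensing | Global clock | Departures | Regret for fixed arms |
|---|---|---|---|---|
| Rosenski et al. (2016), gap known | Yes | Yes | Restricted times | $\tilde{\mathcal O}(\sqrt{MT})$ |
| Boursier and Perchet (2019) | No | No | None | $\mathcal O(\log T)$ |
| ACE, $m\le K/2$ | Yes | No | Arbitrary | $\mathcal O(M\sqrt{T\log T})$ |
| This paper, $m\le K$, $M$ unknown | No | No | Arbitrary | $\mathcal O(M\sqrt T)$ |
| This paper, $m\le K$, $T/M$ known | No | No | Arbitrary | $\mathcal O(\sqrt{MT})$ |

The table assumes distinct positive means. Appendix A discusses related work and the origins of the tools.

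## 2 Preliminaries

There are $K\ge2$ arms and $T$ steps. Each player is active during an interval of steps, and $m_t$ is the number of players active at step $t$. An active player $j$ pulls an arm $\pi^j(t)\in[K]$. If she is alone on it, her reward $r^j(t)\in[0,1]$ is a fresh sample from that arm's distribution. Otherwise $r^j(t)=0$. She observes only $r^j(t)$.

We allow a stronger adversary than Fan et al. Before any step, having seen all past arms and rewards, it may begin a new **stage**. It may then add and remove players, change the reward distributions, and set the players' internal states arbitrarily. Within a stage it changes nothing.

Let $\mu_1(t)\ge\dots\ge\mu_K(t)$ be the ordered means at step $t$, and put $\mu_{K+1}(t)=0$. The regret is
$$R(T):=\mathbb E\sum_{t=1}^T\Big(\sum_{k\le m_t}\mu_k(t)-\sum_{j\text{ active at }t}r^j(t)\Big).$$

**Assumption 1.** Always $m_t\le m\le K$. At most $S$ stages contain a player, where $1\le S\le T$.

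**Assumption 2.** There are constants $\kappa\ge1$ and $\Delta\in[0,1]$ such that, whenever $m_t\ge1$,
$$0<\mu_1(t)\le\kappa\,\mu_{m_t}(t),\qquad \mu_{m_t}(t)-\mu_{m_t+1}(t)\ge\Delta .$$

The model of Fan et al. has fixed arms and $M$ players. If $\mu_m>0$, it satisfies these assumptions with $S=\min\{2M,T\}$, $\kappa=\mu_1/\mu_m$ and $\Delta=\min_{k\le m}(\mu_k-\mu_{k+1})$. The ratio $\kappa$ is natural for selfish learners: if $\mu_2=0$, neither of two players colliding on arm 1 gains by leaving it.

## 3 Algorithm

A player's entire state is a probability vector $p^j$ over the arms. Let $e_k$ be the point mass on arm $k$.

> **Algorithm 1: Perturbed reinforcement (run by each player $j$)**
>
> **Input:** step size $\alpha$, exploration probability $\varepsilon$.
> **Init:** any probability vector $p^j$, for example the uniform one.
>
> At each active step:
> 1. With probability $\varepsilon$, *explore* by drawing $k$ uniformly. Otherwise draw $k\sim p^j$.
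> 2. Pull $k$ and observe the reward $r$.
> 3. Set $p^j\leftarrow(1-\gamma)p^j+\gamma e_k$, where $\gamma=\alpha(1+r)$.

This is Cross's rule with payoffs shifted to be positive. It uses no time counter and no common numbering of the arms.

### 3.1 Notation

Let $W\ge\max\{10,K,T/S\}$ be an integer, and define
$$H=1+\ln m,\qquad \delta=W^{-6},\qquad L=\ln(2/\delta),$$
$$\Lambda=132\,m^2K^2L^3,\qquad \Gamma=128\,\kappa mKL .$$

Within a stage with $n\ge1$ players, we number the arms so that $\mu_1\ge\dots\ge\mu_K$. A *profile* $a$ assigns an arm $a_j$ to each player. Let $u_j(a)=\mu_{a_j}$ if $j$ is alone on her arm, and $u_j(a)=0$ otherwise. Then
$$\mathrm{Reg}(a):=\sum_{k\le n}\mu_k-\sum_ju_j(a)\in[0,m].$$
A profile is *optimal* if it is a bijection onto $[n]$.

### 3.2 Settled Steps and Trials

For the analysis only, we *round* a vector by setting all coordinates below $\delta$ to zero and adding their mass to a largest coordinate. The *rounded process* rounds at the start of the stage and after each update.

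A step of this process is **settled at $b$** if it begins with $p^j=e_{b_j}$ for every $j$. Suppose that player $j$ alone explores an arm $k\ne b_j$ in such a step. She then mixes between $k$ and $b_j$ until one of them disappears from her vector. We call this evolution, run without further exploration by anyone, the **trial** $(b,j,k)$.

## 4 Theoretical Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and all players run Algorithm 1 with $1/W\le\alpha\le1/10$ and $0<\varepsilon\le\alpha^2/\Lambda$.*

*(i) For any gap, including $\Delta=0$,*
$$R(T)\le\frac{26\,\kappa KHS}{\varepsilon}+50\,\kappa mK\alpha T .$$

*(ii) If also $\alpha\le\Delta/\Gamma$, then*
$$R(T)\le\frac{76\,\kappa KHS}{\varepsilon}+11\,\kappa m\varepsilon T .$$

We outline the argument here. Appendix B contains the full proof.

*Proof sketch.* Cut the stages into at most $2S$ pieces of length at most $W$, and consider one piece, of random length $T'$. Rounding changes its expected regret by at most 1. Write the expected regret of the rounded process as $\mathrm A+\mathrm B+\mathrm C$, where

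- $\mathrm A$ covers the steps before the first settled step;
- $\mathrm B$ covers the following steps, before the first step settled at an optimal profile;
- $\mathrm C$ covers the rest.

**Lemma 1.** *From any state, the expected number of steps before a settled step is at most $1/(m\varepsilon)$. Hence $\mathrm A\le1/\varepsilon$.*

This addresses challenge (i). Forward in time, each pull is a sample from the vector before the update. Under a suitable reference measure and backward in time, it is a sample from the vector after the update. Since the update favors the pulled arm, the two descriptions cannot both fit a long mixed trajectory.

**Lemma 2.** *We have $\mathrm B+\mathrm C\le12\kappa KH/\varepsilon+50\kappa mK\alpha\,\mathbb ET'$. If $\alpha\le\Delta/\Gamma$, then also $\mathrm B\le36\kappa KH/\varepsilon$.*

A move with gain $\theta$ occurs at rate at least of order $\varepsilon\theta/K$. Small errors therefore last longer but cost proportionally less, and the gap cancels.

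**Lemma 3.** *If $\alpha\le\Delta/\Gamma$, then $\mathrm C\le11\kappa m\varepsilon\,\mathbb ET'+1$.*

Adding these bounds over the pieces gives the theorem. ∎

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and take $W=\max\{10,K,\lceil T/S\rceil\}$.*

*(a) If $\Delta>0$, the choice $\varepsilon=\sqrt{KHS/(mT)}$ and $\alpha=\sqrt{\Lambda\varepsilon}$ gives*
$$R(T)\le87\,\kappa\sqrt{mKHST}+\frac{50\,\kappa K^2H\Lambda^2\Gamma^3}{\Delta^3}\,S .$$
*For fixed $K$, $\kappa$ and $\Delta$, this is $\mathcal O(\sqrt{ST})$ uniformly over $1\le S\le T$.*

*(b) For any $\Delta\ge0$, the choice $\alpha=(\Lambda HS/(mT))^{1/3}$ and $\varepsilon=\alpha^2/\Lambda$ gives*
$$R(T)=\tilde{\mathcal O}\big(\kappa\, m^{4/3}K^{5/3}S^{1/3}T^{2/3}\big).$$

*If a prescribed $\alpha$ exceeds $1/10$, the corresponding bound holds for any behavior of the players.*

**Remark 1.** Neither tuning uses $\kappa$ or $\Delta$. If $m$ is unknown, take $m=K$. If $S$ is unknown, tune (a) as though $S=1$. The same proof then gives the leading term $87\kappa S\sqrt{mKHT}$.

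**Remark 2.** The improvement over ACE concerns the feedback, the model and the order in $M$ and $T$. Our leading term contains $\kappa\sqrt K$, which ACE's does not, and our additive term is a much larger polynomial. Our bound is therefore not smaller in every parameter regime.

The order in (a) cannot be improved.

**Proposition 1.** *Fix arms with $\mu_1>\mu_2$, and let $2\le M\le T$. Consider any decentralized algorithm, even one with known means, collision sensing, a global clock and shared randomness. There is a fixed schedule with at most $M$ players, at most two of them active at once, on which*
$$R(T)\ge(\mu_1-\mu_2)\sqrt{MT}/14 .$$

## 5 Comparison with Selfish UCB

A selfish UCB player first pulls each arm once. Afterwards, at her own $s$-th step, she pulls an arm maximizing
$$I_k(s)+\sigma\,\frac{\xi_k(s)}s,\qquad I_k(s):=\hat\mu_k(s)+\sqrt{\frac{f(s)}{N_k(s)}} .$$
Here $N_k(s)$ counts her earlier pulls of arm $k$, and $\hat\mu_k(s)$ is their average reward, collisions included. The $\xi_k(s)$ are independent standard Gaussians. Taking $\sigma=0$ gives UCB, and $\sigma=1$ adds the perturbation of Trinh and Combes (2021).

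Call $f\ge0$ *admissible* if it is nondecreasing and $f(s)/s$ is nonincreasing for $s\ge3$. It may depend on $T$. Examples are $c\ln s$, $c\ln T$ and $cs^\beta$ with $0\le\beta\le1$, for any $c=c(T)\ge0$.

**Theorem 2.** *Take six Bernoulli arms with means $\frac34,\frac12,\frac14,\frac18,\frac1{16},\frac1{32}$. Divide $T=5\ell$ steps into five equal phases, with active players*
$$\{1\},\quad\{1,2\},\quad\{1,2,3\},\quad\{1,3\},\quad\{3\}.$$
*If all players use selfish UCB with the same admissible $f$ and $\sigma\in\{0,1\}$, then $\liminf_{\ell\to\infty}R(T)/T>0$.*

After the first departure, player 3 moves from arm 3 to arm 2. Her index for arm 2 then rises well above her index for arm 1, so she misses the second departure. Appendix D gives the proof. On this instance, Algorithm 1 has regret $\mathcal O(\sqrt T)$.

## 6 Conclusion

For arms with distinct positive means and at most $K$ simultaneous players, a single-agent rule tuned to the turnover rate attains the optimal order $\sqrt{MT}$ in asynchronous MP-MAB. It needs no collision sensing, clock or protocol. Selfish UCB fails for every admissible exploration schedule. The optimal dependence on $K$ and $\kappa$ is not determined here, and the gap-free bound of Corollary 1(b) is not claimed to be optimal.

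## A Related Work

**Multi-player bandits.** Synchronous play without collision sensing is studied by Lugosi and Mehrabian (2018) and, for adversarial rewards, by Gan (2026). Rosenski et al. (2016) handle a changing population through synchronized restarts. Boursier and Perchet (2019) handle arrivals without sensing. They also prove linear regret for deterministic selfish UCB, a failure observed by Besson and Kaufmann (2018). That failure comes from players with identical statistics, and Trinh and Combes (2021) introduced their perturbation to remove it. Theorem 2 has a different cause. Proposition 1 adapts the inspection argument for switching bandits of Garivier and Moulines (2011).

**Learning in games.** Lykouris et al. (2016) prove price-of-anarchy bounds for learners in changing populations. Sastry et al. (1994) and Börgers and Sarin (1997) relate the unperturbed rule to the replicator equation. The closest analysis of Algorithm 1 is by Chasparis (2019), who reduces its stationary behavior to a chain on pure profiles as $\varepsilon\to0$ with $\alpha$ fixed. Fudenberg and Imhof (2006) and Veller and Hayward (2016) give similar reductions for evolutionary processes. A regret bound needs a finite-time version valid for polynomially small $\varepsilon$, which is Lemma 8 below. Cauvin et al. (2025) show that a different noisy dynamics approaches pure strategies, with a time estimate exponential in the inverse noise variance.

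**Tools.** The measure in Lemma 5 is the one preserved by multi-population replicator dynamics (Eshel and Akin, 1983). Combining forward and backward martingales is an idea of Lyons and Zheng (1988). Contraction couplings and exponential bounds on absorption probabilities for linear learning rules go back to Norman (1972). All the statements we need from these ideas are proved below.

## B Proof of Theorem 1 and Corollary 1

### B.1 Reduction to One Rounded Stage

Cut every stage that contains a player into pieces of length at most $W$. This gives at most $S+T/W\le2S$ pieces, which we again call stages.

Fix one stage. Condition on the history at its start and on the adversary's private randomness. Let its game continue forever, and count regret only during its actual length $T'\le W$. Whether a step belongs to the stage is determined by earlier arms and rewards, so conditional drift bounds can be summed up to $T'$. The rounded process uses the same rule for ending the stage.

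**Lemma 4.** *The expected regrets of the true and rounded processes in the stage differ by at most 1.*

*Proof.* Suppose the two processes have had the same arms and rewards so far. An update multiplies the total variation distance between a player's two vectors by at most $1-\alpha$, and rounding adds at most $K\delta$. The distance therefore stays at most $K\delta/\alpha$.

Under a stepwise maximal coupling, the processes disagree within $W$ steps with probability at most $WmK\delta/\alpha$. The regrets thus differ by at most $m^2KW^2\delta/\alpha$. This is at most 1, since $m,K,1/\alpha\le W$. ∎

### B.2 Time Reversal and Proof of Lemma 1

Fix supports $G_j\subseteq[K]$. Let $\Omega$ be the set of states $x=(p^j)_j$ with exactly these supports, and let $\Omega_\beta$ be the subset where all supported coordinates are at least $\beta$. Let $\mathsf u$ be the uniform probability measure on $\Omega$. For $a\in\prod_jG_j$, define
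$$\nu(dx)=\frac{\mathsf u(dx)}{\prod_j\prod_{k\in G_j}p^j_k},\qquad w_a(x)=\prod_jp^j_{a_j}.$$

Without exploration or rounding, a step from $x$ draws $a$ with probability $w_a(x)$. It then draws the step sizes $\gamma\in[\alpha,2\alpha]^n$ from a law $Q(\cdot\mid a)$ that does not depend on $x$. Finally it applies an injective affine map $F_{a,\gamma}:\Omega\to\Omega$.

**Lemma 5.** *For all $a$, $\gamma$ and measurable $g\ge0$,*
$$\int_\Omega g(F_{a,\gamma}x)\,w_a(x)\,\nu(dx)=\int_{F_{a,\gamma}\Omega}g(y)\,w_a(y)\,\nu(dy).$$

*Proof.* Use the coordinates $p^j_k$ with $k\in G_j\setminus\{a_j\}$. In these coordinates, $w_a\nu$ is a constant multiple of $\prod dp^j_k/p^j_k$. The map $F_{a,\gamma}$ multiplies $p^j_k$ by $1-\gamma_j$, and scaling preserves $dp/p$. ∎

**Lemma 6.** *Without exploration, the rounded process becomes settled from any state within expected time $\tau:=66mK^2L^3/\alpha^2$.*

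*Proof.* Suppose $h\ge1$ players are *mixed*, meaning $|G_j|\ge2$. Put $\ell=\lceil32KL^3/\alpha^2\rceil$. We show that, from any $x\in\Omega_\delta$, the supports stay unchanged for $\ell$ steps with probability at most $1/2$. This suffices, because the supports can shrink at most $mK$ times and $2\ell mK\le\tau$.

*Step 1: reverse the chain.* Let $\mathsf m$ be the measure on unrounded paths of length $\ell$ with initial measure $\nu$. Applying Lemma 5 once per step gives
$$\mathsf m=\nu(dx_0)\prod_{s=1}^\ell w_{a_s}(x_{s-1})\,Q(d\gamma_s\mid a_s)=\nu(dx_\ell)\prod_{s=1}^\ell w_{a_s}(x_s)\,Q(d\gamma_s\mid a_s)\,\mathbb 1[x_{s-1}\in\Omega].$$
The last expression describes a backward chain. From $x_s$, it draws $a_s$ with probability $w_{a_s}(x_s)$, draws $\gamma_s$, and inverts the update. It is killed if it leaves $\Omega$.

*Step 2: compare the two directions.* Define
$$\phi(x,a)=-\sum_{j\text{ mixed}}\ln(1-p^j_{a_j}),\qquad\bar\phi(x)=\sum_aw_a(x)\phi(x,a).$$
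On $\Omega_{\delta/2}$, each of the $h$ terms of $\phi$ lies in $[0,L]$. An update multiplies $1-p^j_{a_j}$ by $1-\gamma_j$, so $\phi(x_s,a_s)-\phi(x_{s-1},a_s)\ge h\alpha$. Set
$$Z^{\to}=\sum_{s=1}^\ell\big[\phi(x_{s-1},a_s)-\bar\phi(x_{s-1})\big],\qquad Z^{\leftarrow}=\sum_{s=1}^\ell\big[\phi(x_s,a_s)-\bar\phi(x_s)\big].$$
Let $\mathcal E$ be the event that $x_0,\dots,x_\ell\in\Omega_{\delta/2}$. The $\bar\phi$ terms telescope, so on $\mathcal E$,
$$Z^{\leftarrow}-Z^{\to}\ge h\alpha\ell-hL\ge h\alpha\ell/2 .$$
Hence $Z^{\leftarrow}\ge h\alpha\ell/4$ or $Z^{\to}\le-h\alpha\ell/4$.

Given $x_0$, the sum $Z^\to$, stopped when the chain leaves $\Omega_{\delta/2}$, is a martingale for the forward chain. Given $x_\ell$, the same holds for $Z^\leftarrow$ and the backward chain. In both cases, each increment is a sum of $h$ conditionally independent centered variables, each confined to an interval of length $L$. The Azuma–Hoeffding inequality bounds each deviation probability by
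$$\exp\big(-h\alpha^2\ell/(8L^2)\big)\le e^{-4hKL}.$$
Since $\nu(\Omega_{\delta/2})\le e^{hKL}$, we obtain $\mathsf m(\mathcal E)\le2e^{-3hKL}$.

*Step 3: pass to a fixed initial state.* For $x\in\Omega_\delta$, let $\tilde x=(1-\delta)x+\delta\chi$ with $\chi\sim\mathsf u$. The law of $\tilde x$ is at most $\delta^{-hK}\mathsf u\le e^{hKL}\nu$. The chain from $\tilde x$ therefore satisfies $\mathcal E$ with probability at most $2e^{-2hKL}\le1/4$.

Couple the unrounded chains from $x$ and $\tilde x$. While their arms and step sizes agree, $\tilde x_s\ge(1-\delta)x_s$ coordinatewise, and each player's two vectors are within $\delta(1-\alpha)^s$ in total variation. The coupling thus fails with probability at most $m\delta/\alpha\le1/4$.

If the coupling succeeds and the chain from $x$ stays in $\Omega_\delta$, then the chain from $\tilde x$ satisfies $\mathcal E$. So the chain from $x$ stays in $\Omega_\delta$ for $\ell$ steps with probability at most $1/2$. This is exactly the event that rounding leaves the supports unchanged. ∎

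*Proof of Lemma 1.* Divide time into attempts. An attempt ends when the process becomes settled, or after a step in which someone explores. By Lemma 6, its expected length is at most $\tau$.

Each step contains an exploration with conditional probability at most $m\varepsilon$. An attempt therefore ends by exploration with probability at most $m\varepsilon\tau=\varepsilon\Lambda/(2\alpha^2)\le1/2$. The total expected time is at most $2\tau\le1/(m\varepsilon)$, and each step costs at most $m$. ∎

### B.3 Trials

Let $\theta=u_j(k,b_{-j})-u_j(b)$ be the gain of the trial $(b,j,k)$. Let $\rho(b,j,k)$ be the probability that it ends at arm $k$, and let $\zeta$ be its number of unsettled steps.

**Lemma 7.** *We have $\mathbb E\zeta\le24L/\alpha$. If $\theta\le0$, then $\rho\le3\alpha$. If $\theta\ge0$, then $\rho\ge\theta/6$.*

*Proof.* Let $x_s$ be the unrounded weight of arm $k$, with $x_0\in[\alpha,2\alpha]$ its value after the exploratory pull. Then $\zeta$ is the first $s$ with $x_s\notin[\delta,1-\delta]$.

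*Duration.* Let $P$ be the kernel of this chain on $(0,1)$. Here $\nu(dx)=dx/(x(1-x))$. A pull of $k$ never leads into $(0,\alpha)$, and $x\,\nu(dx)\ge dx$. Lemma 5 therefore gives $\nu P+\nu_0\le\nu$, where $\nu_0$ is Lebesgue measure on $(0,\alpha)$. By induction, $\sum_{s\ge0}\nu_0P^s\le\nu$.

Let $G(z)$ be the expected number of visits to $[\delta/2,1-\delta/2]$ starting from $z$. It follows that
$$\int_0^\alpha G(z)\,dz\le\nu([\delta/2,1-\delta/2])\le2L.\tag{1}$$

Now start a chain $\tilde x$ at $z\in(0,\alpha)$. Consider the paths that begin with exactly $i$ pulls of $b_j$, followed by a pull of $k$. Apply the same pulls and step sizes to a weight $x$ started at 0. From the first pull of $k$ onward, $x$ is a path of the trial.

The ratio $\omega=(\tilde x-x)/(1-x)\ge0$ starts at $z$. A pull of $k$ leaves it unchanged, and a pull of $b_j$ multiplies it by at most $1-\alpha$. Since $1-\tilde x=(1-\omega)(1-x)$, the path probabilities compare as follows.

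- Relative to $x$, all pulls of $b_j$ together contribute a factor $\prod(1-\omega)\ge1-z/\alpha$.
- The first pull of $k$ has probability at least $z(1-2\alpha)^i$.
- Later pulls of $k$ are at least as likely under $\tilde x$ as under $x$.

Step sizes have the same law given the arm. Also, $x\in[\delta,1-\delta]$ implies $\tilde x\in[\delta/2,1-\delta/2]$. Summing over $i\ge0$ gives
$$G(z)\ge\frac z{2\alpha}\Big(1-\frac z\alpha\Big)\mathbb E\zeta .$$
Integrating and using (1) yields $(\alpha/12)\,\mathbb E\zeta\le2L$.

*Outcome.* The increment $X$ of the chain at $x$ satisfies
$$\mathbb EX=\alpha\theta x(1-x),\qquad\mathbb EX^2\le4\alpha^2x(1-x),\qquad|X|\le2\alpha.$$
If $\theta\le0$, then $x_s$ is a supermartingale. Hence $\rho(1-\delta)\le2\alpha$, and $\rho\le3\alpha$.

If $\theta>0$, put $\lambda=\theta/(4\alpha)$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ shows that $e^{-\lambda x_s}$ is a supermartingale. Thus $(1-\rho)e^{-\lambda\delta}\le e^{-\lambda\alpha}$, and $\rho\ge1-e^{-\theta/5}\ge\theta/6$. ∎

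Let $\mathsf P$ be the kernel on profiles that moves from $b$ to $(k,b_{-j})$ with probability $\varepsilon\rho(b,j,k)/K$ for each $j$ and $k\ne b_j$, and otherwise stays at $b$.

**Lemma 8.** *Suppose a step is settled at $b$. The law of the next settled profile is within total variation distance $\varepsilon\alpha/m$ of $\mathsf P(b,\cdot)$. The expected regret of this step and the unsettled steps before the next settled one is at most $\mathrm{Reg}(b)+2\alpha$.*

*Proof.* Consider an ideal experiment that selects each pair $(j,k)$ with probability $\varepsilon/K$, and otherwise selects none. If it selects a pair with $k\ne b_j$, it runs that trial. Its outcome has law $\mathsf P(b,\cdot)$.

In the real step, player $j$ alone explores and pulls $k$ with probability $(\varepsilon/K)(1-\varepsilon)^{n-1}$. Nobody explores with probability at least $1-n\varepsilon$. The first steps can therefore be coupled with failure probability at most $m^2\varepsilon^2$.

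Afterwards, the coupling fails only if someone explores during the trial. By Lemma 7, the total failure probability is at most
$$m^2\varepsilon^2(1+24L/\alpha)\le25m^2\varepsilon^2L/\alpha\le\varepsilon\alpha/m,$$
where the last step uses $\varepsilon\le\alpha^2/\Lambda$ and $m\le K$.

After a failure we apply Lemma 1. The expected number of unsettled steps is then at most
$$m\varepsilon\cdot\frac{24L}\alpha+\frac{25m^2\varepsilon^2L}\alpha\cdot\frac1{m\varepsilon}\le\frac\alpha m.$$
Each of them costs at most $m$. The settled step itself costs at most $\mathrm{Reg}(b)+m^2\varepsilon\le\mathrm{Reg}(b)+\alpha$ in expectation. ∎

### B.4 Proof of Lemma 2

For a profile $b$, let $V$ be the set of unused arms in $[n]$, and let $v=|V|$. Set aside one player on each used arm in $[n]$. The remaining players form a set $J$ of size $v$. Define
$$D(b)=\sum_{k\in V}\mu_k-\sum_{j\in J}u_j(b),\qquad\Psi(b)=\sum_{i=1}^v\frac1i\in[0,H].$$

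*Comparison with regret.* Each $j\in J$ either shares an arm or uses an arm outside $[n]$. Hence $\mu_k-u_j(b)\ge\Delta$ for every $k\in V$. In particular, $D(b)\ge\Delta$ when $b$ is not optimal.

Suppose $c$ arms in $[n]$ are shared. Each holds a member of $J$ with payoff zero, so pairing $J$ with $V$ gives $D(b)\ge c\mu_n$. Therefore
$$\mathrm{Reg}(b)=D(b)+\sum_{k\le n\text{ shared}}\mu_k\le D(b)+c\mu_1\le2\kappa D(b).\tag{2}$$

*Drift.* Moving any $j\in J$ to any $k\in V$ lowers $\Psi$ by $1/v$. The gains of these $v^2$ moves are nonnegative and sum to $vD(b)$. By Lemma 7, they contribute at most $-\varepsilon D(b)/(6K)$ to the drift of $\Psi$ under $\mathsf P$.

A move raises $\Psi$ only if a player alone on an arm in $[n]$ moves to a used arm or to an arm outside $[n]$. Such a move has $\theta\le0$ and raises $\Psi$ by at most 1. These moves contribute at most $3m\varepsilon\alpha$.

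Let $b^1,b^2,\dots$ be the profiles at successive settled steps. By Lemma 8 and $H\le m$,
$$\mathbb E\big[\Psi(b^{i+1})-\Psi(b^i)\mid\text{past}\big]\le-\frac{\varepsilon}{6K}D(b^i)+4m\varepsilon\alpha.\tag{3}$$

*Summation.* Let $N\le T'$ be the number of settled steps in the stage. The event $\{i\le N\}$ is determined before the $i$-th settled step is played. Summing (3) gives
$$\mathbb E\sum_{i\le N}D(b^i)\le\frac{6KH}\varepsilon+24mK\alpha\,\mathbb ET'.$$
By Lemma 8 and (2), $\mathrm B+\mathrm C\le\mathbb E\sum_{i\le N}\big(2\kappa D(b^i)+2\alpha\big)$. This proves the first claim.

Now let $\alpha\le\Delta/\Gamma$, and sum only over those $i\le N$ that precede the first optimal settled profile. For these, $D(b^i)\ge\Delta\ge48mK\alpha$. The right side of (3) is then at most $-\varepsilon D(b^i)/(12K)$, so the expected sum of the $D(b^i)$ is at most $12KH/\varepsilon$. Since $2\kappa D(b^i)+2\alpha\le3\kappa D(b^i)$, we get $\mathrm B\le36\kappa KH/\varepsilon$. ∎

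### B.5 Proof of Lemma 3

Start from a step settled at an optimal profile $b$. Write $\mu=\mu_n$, so that $\Delta\le\mu\le1$. For each player define
$$y_j=1-p^j_{b_j},\qquad z_j=\sum_{k\in[n]\setminus\{b_j\}}p^j_k .$$
Thus $y_j$ is her weight away from her own arm, and $z_j$ is her weight on the other players' arms. Both start at zero.

Call a state *safe* if, for all $j$,
$$y_j\le\bar y:=\frac1{8\kappa},\qquad z_j\le\bar z:=\frac\Delta{8m\mu}.$$
The hypotheses imply $\varepsilon\le\min\{\bar y,\bar z\}$. After an update from a safe state, $p^j_{b_j}>1/2$, so rounding can only decrease $y_j$ and $z_j$.

*Step 1: payoffs in a safe state.* Let $U^j_k$ be player $j$'s expected reward from arm $k$ in the current state. Put $\bar U^j=\sum_kp^j_kU^j_k$ and $g_j=U^j_{b_j}-\bar U^j$.

Some other player pulls $b_j$ with probability at most $2m\bar z=\Delta/(4\mu)$. Each player $i$ is away from $b_i$ with probability at most $2\bar y$. Hence
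$$U^j_{b_j}\ge\mu-\frac\Delta4,\qquad U^j_k\le\mu-\Delta\ \ (k>n),\qquad U^j_k\le\frac\mu4\ \ (k\in[n]\setminus\{b_j\}).$$
It follows that
$$g_j\ge\max\{y_j\Delta/2,\ z_j\mu/2\},\qquad\bar U^j\ge\mu/2.\tag{4}$$

Suppose $j$ does not explore, and let $x$ be her total weight on a set $G$ of arms. Before rounding, the increment $X$ of this weight satisfies
$$\mathbb EX=\alpha\sum_{k\in G}p^j_k(U^j_k-\bar U^j),\qquad\mathbb EX^2\le4\alpha^2x .$$
For $x=y_j$, the mean equals $-\alpha(1-y_j)g_j$. Step 1's payoff bounds and (4) give $\mathbb EX\le-\alpha\beta x/4$ for both triples
$$(x,\bar x,\beta)=(y_j,\bar y,\Delta)\quad\text{and}\quad(x,\bar x,\beta)=(z_j,\bar z,\mu).$$

*Step 2: the state stays safe.* Put $\lambda=\beta/(32\alpha)$. When $j$ does not explore, the inequality $e^v\le1+v+v^2$ gives $\mathbb Ee^{\lambda X}\le1-\beta^2x/256$. When she explores, $e^{\lambda X}\le1+\beta/8$. Overall,
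$$\mathbb Ee^{\lambda X}\le1-\frac{\beta^2x}{512}+\frac{\varepsilon\beta}8 .$$
This is at most 1 if $x\ge64\varepsilon/\beta$. Otherwise $\lambda x\le2\varepsilon/\alpha\le1$. In either case, $e^{\lambda x}$ increases in expectation by at most 1 in a safe step.

Stop at the first unsafe state or at the end of the stage. At that time, $\mathbb Ee^{\lambda x}\le1+W$. The condition $\alpha\le\Delta/\Gamma$ gives $\lambda\bar x\ge L$ for both triples. By Markov's inequality and a union bound, an unsafe state is reached with probability at most $2m(1+W)e^{-L}$. The regret after that point is at most $mW$, so it contributes at most 1 in expectation.

*Step 3: regret while safe.* The expected regret of a safe step is at most
$$\sum_j(\mu_{b_j}-U^j_{b_j})+\sum_jg_j+m\varepsilon .$$
A union bound over intruding players bounds the first sum by $\mu_1\sum_i(z_i+\varepsilon)$. By (4), this is at most $2\kappa\sum_ig_i+m\varepsilon$. A safe step thus costs at most $3\kappa\sum_jg_j+2m\varepsilon$.

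Including exploration, the drift of $y_j$ in a safe step is at most
$$-(1-\varepsilon)\tfrac78\alpha g_j+2\alpha\varepsilon\le-\tfrac23\alpha g_j+2\alpha\varepsilon.$$
Since $y_j$ starts at zero and stays nonnegative, the expected sum of $g_j$ up to the stopping time is at most $3\varepsilon\,\mathbb ET'$. The safe steps therefore cost at most $11\kappa m\varepsilon\,\mathbb ET'$. ∎

### B.6 Completing the Proofs

*Proof of Theorem 1.* By Lemmas 1, 2 and 4, and since $K\ge2$, a stage costs at most
$$13\kappa KH/\varepsilon+50\kappa mK\alpha\,\mathbb ET'.$$
If $\alpha\le\Delta/\Gamma$, Lemmas 1–4 bound its cost by
$$38\kappa KH/\varepsilon+11\kappa m\varepsilon\,\mathbb ET'.$$
There are at most $2S$ stages, and their lengths sum to at most $T$. ∎

*Proof of Corollary 1.* Both tunings satisfy $\alpha\ge1/W$ and $\varepsilon=\alpha^2/\Lambda$. If $\alpha>1/10$, the inequality in Theorem 1(i) holds trivially, because $R(T)\le mT$.

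(a) If $\alpha\le\Delta/\Gamma$, Theorem 1(ii) gives $87\kappa\sqrt{mKHST}$. Otherwise use Theorem 1(i). Its first term is $26\kappa\sqrt{mKHST}$. Since $mT=KHS\Lambda^2/\alpha^4$, its second term is
$$\frac{50\kappa K^2H\Lambda^2S}{\alpha^3}\le\frac{50\kappa K^2H\Lambda^2\Gamma^3S}{\Delta^3}.$$
For fixed $K$, $\kappa$ and $\Delta$, this is $\mathcal O(SL^9)$, and $L^9=\mathcal O(\sqrt{T/S})$.

(b) Theorem 1(i) gives $R(T)\le76\kappa mK\alpha T$, which has the stated order. ∎

## C Proof of Proposition 1

Put $d=\mu_1-\mu_2$, $B=\lfloor M/2\rfloor$ and $w=\lfloor\sqrt{T/B}\rfloor$. Use $B$ disjoint blocks of $w^2$ steps, each with two new players. Play in a block does not depend on the schedule in other blocks. Split a block into $w$ windows of length $w$, and consider the run in which both players stay throughout.

If this run has at least $w/2$ collision steps in expectation, its regret is at least $dw/2$.

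Otherwise, a uniformly random window is collision-free with probability at least $1/2$. Remove a uniformly random player just before that window, keeping all reward samples and random choices the same. If the window was collision-free, the survivor has the same observations in it and pulls the same arms.

At each step of such a window, at least one of the two players was away from arm 1. The expected regret is therefore at least $dw/4$. Some fixed choice of window and player attains this value.

Summing over the blocks gives $R(T)\ge dBw/4\ge d\sqrt{BT}/8\ge d\sqrt{MT}/14$, since $B\ge M/3$. ∎

## D Proof of Theorem 2

Suppose $R(T)=o(\ell)$ along a sequence of horizons. Each non-optimal profile costs at least $1/8$. By Markov's inequality, Doob's maximal inequality and the law of large numbers, for each large $\ell$ in this sequence there is an outcome with the following properties.

- Only $o(\ell)$ steps have a non-optimal profile. In particular, there are $o(\ell)$ collisions.
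- For every player, arm and time, her total reward from collision-free pulls of that arm is within $\ell^{2/3}$ of their number times the arm's mean.
- For every player, $\sum_s\max_k\xi_k(s)^2=\mathcal O(\ell)$.

Fix these outcomes. The perturbations are then uniformly $o(1)$ at ages $s\ge\ell/2$.

*Step 1: the bonuses are small.* Player 1 pulls arm 1 at some age $s=\ell-o(\ell)$ with $N_1(s)\ge\ell/2$ and $N_2(s)=o(\ell)$. At that step,
$$\sqrt{f(s)/N_2(s)}\le1+\sqrt{2f(s)/\ell}+o(1).$$
This forces $f(s)=o(\ell)$, and admissibility gives $f(5\ell)=o(\ell)$. Hence any arm $k$ that a player has pulled $\Omega(\ell)$ times has index $\mu_k+o(1)$ from then on.

Consequently, once a player has pulled an arm $\ell/2$ times, she pulls worse arms only $o(\ell)$ more times. Otherwise, along a subsequence, some worse arm would receive $\Omega(\ell)$ further pulls. At the last of these, its perturbed index would be below that of the better arm.

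*Step 2: the roles are forced.* Each statement in this step holds apart from $o(\ell)$ steps. By Step 1, player 1 stays on arm 1 throughout phases 1–4. Optimality of the profile then puts player 2 on arm 2 in phase 2. By Step 1 she does not move to arm 3, so she remains on arm 2 in phase 3. Player 3 therefore uses arm 3 in phase 3, arm 2 in phase 4 and arm 1 in phase 5.

*Step 3: the last move is impossible.* For player 3 at age $s$, define
$$Y(s)=\sqrt{\ell/s}\,\min\{I_1(s),I_2(s)\}.$$
Let $s_1=\ell-o(\ell)$ be her age at her last pull of arm 3 in phase 3. Let $s_2=2\ell+o(\ell)$ be her age at her first pull of arm 1 in phase 5. We have $I_3(s_1)=\frac14+o(1)$ and $I_2(s_2)=\frac12+o(1)$. Her choices at these two steps imply
$$Y(s_1)\le\frac14+o(1),\qquad Y(s_2)\ge\frac1{2\sqrt2}-o(1).\tag{5}$$

By admissibility, $\sqrt{\ell/s}\,I_k(s)$ does not increase while arm $k$ is not pulled. List her pulls of arms 1 and 2 during $[s_1,s_2)$, and divide the list into maximal runs of the same arm. There are $o(\ell)$ runs, because she pulls arm 1 only $o(\ell)$ times. Before the first run, $Y$ does not increase.

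Suppose a run starts at age $s$, and put $d_s=2\max_k|\xi_k(s)|/s$. The index of the other arm is then at most $\min\{I_1(s),I_2(s)\}+d_s$. That arm is not pulled before the next run starts. So at the start of the next run, or at $s_2$ if there is none, $Y$ is at most $Y(s)+2d_s$.

Summing over the runs and applying the Cauchy–Schwarz inequality gives
$$Y(s_2)-Y(s_1)\le2\Big(o(\ell)\sum_{s=s_1}^{s_2}d_s^2\Big)^{1/2}=o(1),$$
because $\sum d_s^2=\mathcal O(1/\ell)$. This contradicts (5). ∎
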